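\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathrm{E}}

\title{Exact Asymptotics of a Multiserver Retrial Queue with Guard Channels
at Fixed Load, Uniformly in the Number of Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a Markovian $c$-server retrial queue in which a fixed number
of guard channels is kept for handover calls and retrial calls. For one guard
channel and fixed $c$, Kajiwara and Phung-Duc expanded the rate matrices in
powers of $1/n$, where $n$ is the orbit size, and deduced an upper bound for the
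stationary probabilities. We replace the bound by an exact asymptotic expansion
to all orders, for any number of guard channels. When the traffic intensity
$\rho<1$, the service and retrial rates and the (positive) admission
probabilities are held fixed, the expansion is uniform in $c$ for each fixed
number of idle servers. Its multiplicative constant is the Erlang loss
probability, up to a relative error $O(1/c)$. The proof rests on an expansion of
the rate matrices whose remainder is controlled simultaneously in $c$, in $n$ and
in the number of terms. In the same setting we also find the exact asymptotics of
the blocking probabilities as $c\to\infty$.
\end{abstract}

\section{Introduction}

We study a multiserver retrial queue in which some of the servers are guard
channels. In a retrial queue, a refused call joins a virtual pool, the orbit, and
tries again later. Such models describe base stations of cellular
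networks~\cite{TM}. There the last few free channels are withheld from fresh
calls, so that calls handed over from a neighbouring cell are rarely cut off. We
refer to~\cite{FT,survey} for background.

The total retrial rate grows with the orbit size, and closed forms for the
stationary distribution are known only for one or two servers. Much of the
literature therefore concerns the tail. Let $\lambda$, $\nu$ and $\mu$ be the
arrival, service and retrial rates, let $c$ be the number of servers, and put
$\rho=\lambda/(c\nu)$. Let $\pi_{i,n}$ be the stationary probability of $i$ busy
servers and $n$ calls in the orbit. For the model without guard channels, Liu and
Zhao~\cite{LZ} found the order of magnitude of $\pi_{i,n}$ by expanding the rate
matrices of the underlying quasi-birth-and-death (QBD) process. Kim, Kim and
Kim~\cite{KKK} used generating functions to prove that $\pi_{i,n}$ is asymptotic
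to an undetermined constant times a power of $n$ times $\rho^n$. Analogous results
for nonpersistent customers are in~\cite{LWZ,KK}, and Phung-Duc~\cite{PD} expanded
the rate matrices to any order. In all these works $c$ is fixed and the rate
matrices have one nonzero row.

Kajiwara and Phung-Duc~\cite{KP} introduced the model in which one guard channel
is open to handover calls and retrial calls. Its rate matrices have two nonzero
rows. They expanded both rows in powers of $1/n$ (their Theorem~3.1) and deduced
(their Theorem~4.1 and Corollary~4.1) that, for fixed $c$,
\begin{equation}\label{eq:old}
\pi_{i,n}=O\bigl(n^{a-c+i}\rho^n\bigr),\qquad
a=\frac{\lambda}{c\mu}+\frac{c\nu}{\mu}.
\end{equation}
They left two problems open: to find the exact asymptotics of $\pi_{i,n}$, and to
explain the regular behaviour of the blocking probabilities that they observed
numerically for large $c$ at fixed $\rho$.

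We solve both problems for any fixed number of guard channels. Throughout,
$\rho<1$, $\nu$, $\mu$ and the admission rule are fixed, and both $c$ and $n$ may
vary. The paper makes three contributions. First, we expand the rate matrices in
powers of $\nu/(c\nu+n\mu)$, which is small as soon as either $c$ or $n$ is large
(Theorem~\ref{theo:R}). The remainder bound is explicit in the number of terms.
For a fixed number of idle servers, a suitable truncation has an error that is
exponentially small in $c+n$. Second, we prove that for each fixed $k$,
\begin{equation}\label{eq:intro}
\pi_{c-k,n}=K_c\,\rho^n\,\frac{H(\sigma_n)}{Z(\sigma_n)}
\prod_{j=1}^k\frac{(c-j+1)\nu}{c\nu p_j+n\mu}
\left(1+O\Bigl(\frac1{c+n}+\beta^n\Bigr)\right)
\end{equation}
uniformly in $c$ and $n$, and we continue this expansion to all orders
(Theorem~\ref{theo:main}). Here $\sigma_n=c\nu/(c\nu+n\mu)$, $\beta<1$, the
functions $H$ and $Z$ are explicit, and $p_j>0$ is the probability that a new call
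is admitted when $j$ servers are idle. For fixed $c$ it follows that the true
exponent in \eqref{eq:old} is $\lambda/(c\mu)-c+i$, so that bound is too large by a
factor of order $n^{c\nu/\mu}$. Third, we show that $K_c$ equals the Erlang loss
probability up to a factor $1+O(1/c)$, and we evaluate the blocking probabilities
to the same accuracy (Theorem~\ref{theo:large}). As far as we know, the uniformity
in $c$ and the evaluation of $K_c$ are new even without guard channels.

The idea of passing from an expansion of the rate matrices to the tail is due
to~\cite{LZ} and is also the basis of~\cite{PD,KP}. Those papers obtain the
expansion by induction on the balance equations. We instead write each entry as a
sum over paths and control the sum with Lyapunov functions. To multiply the
matrices we use two classical tools, the discrete WKB method (see,
e.g.,~\cite{CC}) and Doeblin's contraction argument. The estimates that we need
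from them are proved here.

Section~2 describes the model. Section~3 expands the rate matrices, and Section~4
derives the asymptotics of the stationary distribution. Section~5 treats the
constant $K_c$ and the blocking probabilities, and Section~6 lists what remains
open. The longer proofs are in the appendices.

\section{Model and Formulation}

\subsection{Model}

New calls arrive at $c$ servers in a Poisson stream of rate $\lambda$, and service
times are exponential with rate $\nu$. A new call that finds $k$ idle servers is
admitted with probability $p_k$ and otherwise joins the orbit. For some integer
$g\ge0$ we assume
\[
p_0=0,\qquad 0<p_k\le 1\quad(1\le k\le g),\qquad p_k=1\quad(k>g).
\]
Each call in the orbit retries at rate $\mu>0$ and succeeds if some server is idle.
We always take $c\ge\max(g,1)$.

Suppose that handover calls arrive at rate $\lambda_1>0$, fresh calls arrive at
rate $\lambda_2=\lambda-\lambda_1$, and $g$ channels are guarded. Then
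$p_1=\dots=p_g=\lambda_1/\lambda$. The model of~\cite{KP} is the case $g=1$, and
$g=0$ is the ordinary M/M/$c$ retrial queue. General $p_k$ cover the fractional
guard channel policies of~\cite{RTN}. Put
\[
\rho=\frac{\lambda}{c\nu}\in(0,1),\qquad \gamma=\frac\mu\nu,\qquad
\alpha=\frac\rho\gamma=\frac{\lambda}{c\mu}.
\]
The quantities $\rho,\gamma,g,p_1,\dots,p_g$ are fixed, and so is an arbitrary
auxiliary number $s\in(1,1/\rho)$. Constants, including $C$ and those implied by
$O(\cdot)$, may depend on them. \emph{They do not depend on $c$ or $n$} unless we
say that $c$ is fixed. The value of $C$ may change from line to line.

\subsection{Level-dependent QBD process}

Choose the time unit so that $\nu=1$. Then $\lambda=\rho c$ and $\mu=\gamma$. The
state is $(k,n)$, where the phase $k$ is the number of idle servers and the level
$n$ is the orbit size. The transitions from $(k,n)$ are
\[
\begin{array}{lll}
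\text{admission:}&\text{to }(k-1,n)&\text{at rate }\rho c\,p_k,\\
\text{blocking:}&\text{to }(k,n+1)&\text{at rate }\rho c\,(1-p_k),\\
\text{service:}&\text{to }(k+1,n)&\text{at rate }c-k,\\
\text{retrial:}&\text{to }(k-1,n-1)&\text{at rate }n\gamma,\text{ if }k\ge1.
\end{array}
\]
The chain is irreducible. As in~\cite[Appendix~A]{KP}, it is positive recurrent by
Foster's criterion. Indeed, for $\rho<\rho'<1$ the function $n-\rho'k$ has drift
$(\rho-\rho')c$ when $k=0$, and drift at most $\rho c-(1-\rho')n\gamma$ when
$k\ge1$. Let $(I,N)$ have the stationary distribution, and write
$\pi(k,n)=\Pr(I=k,N=n)=\pi_{c-k,n}$. We use the standard representation by rate
matrices.

\begin{lem}[\cite{RT,BT}]\label{lem:rate}
For $n\ge1$, let $R^{(n)}_{jk}$ be $\rho c(1-p_j)$ times the expected time that the
chain, started at $(j,n)$, spends in $(k,n)$ before it reaches level $n-1$. Then
\begin{equation}\label{eq:piR}
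\pi(k,n)=\sum_{j=0}^g\pi(j,n-1)R^{(n)}_{jk}.
\end{equation}
\end{lem}

We set $\pi(k,n)=R^{(n)}_{jk}=0$ for $k>c$. Level $n-1$ is reached with probability
one, by a retrial from level $n$. This gives an identity that is also central
in~\cite{LZ,PD,KP}:
\begin{equation}\label{eq:rowsum}
n\gamma\sum_{k\ge1}R^{(n)}_{jk}=\rho c(1-p_j).
\end{equation}
Let $L=c-I+N$ be the total number of calls and put $q_l=\Pr(L=l)$. Equating the
flows between $\{L\le l\}$ and its complement gives
\begin{equation}\label{eq:cut}
\rho c\,q_l=\E[c-I;\,L=l+1],\qquad l\ge0.
\end{equation}
Our expansions use the two variables
\[
\ep_n=\frac1{c+n\gamma},\qquad \sigma_n=c\,\ep_n\in(0,1].
\]
Only finitely many pairs $(c,n)$ have $\ep_n$ above a given positive number. Also,
every $\sigma\in[0,1]$ is a limit of $\sigma_n$ along pairs with $c,n\to\infty$. We
call a function analytic on $[0,1]$ if it is analytic in a neighbourhood of this
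interval.

\section{Uniform Taylor series expansion}

In this section we expand $R^{(n)}_{jk}$ in powers of $\ep_n$, with coefficients
that are functions of $\sigma_n$. We write the entry as a sum over paths.
Lemma~\ref{lem:short} bounds the short paths, Lemma~\ref{lem:long} bounds the long
ones, and Lemma~\ref{lem:sum} turns the two bounds into an expansion.

For complex $\sigma,\ep$ define step weights $P(x,y)$ on the states
$(k,h)\in\mathbb Z_+^2$ as follows. From $(0,h)$, the steps to $(0,h+1)$ and $(1,h)$
have weights $\rho/(1+\rho)$ and $1/(1+\rho)$. From $(k,h)$ with $k\ge1$, the steps
to $(k-1,h)$, $(k,h+1)$, $(k+1,h)$ and $(k-1,h-1)$ have weights
\begin{equation}\label{eq:weights}
\frac{\rho\sigma p_k}{D},\quad\frac{\rho\sigma(1-p_k)}{D},\quad
\frac{\sigma-k\ep}{D},\quad\frac{1-\sigma+h\gamma\ep}{D},\qquad
D=1+\rho\sigma+(h\gamma-k)\ep .
\end{equation}
The last step is omitted when $h=0$. Put $d_0=1+\rho$ and $d_k=1+\rho\sigma-k\ep$ for
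$k\ge1$. For $0\le j\le g$ and $k,\ell\ge0$ define
\[
F^{jk}_\ell(\sigma,\ep)=\frac{\rho(1-p_j)}{d_k}\,P^\ell\bigl((j,0),(k,0)\bigr).
\]
These rational functions involve neither $c$ nor $n$.

At $(\sigma,\ep)=(\sigma_n,\ep_n)$ the step from phase $c$ to phase $c+1$ has weight
zero. On $\{k\le c\}$, $P$ is then the jump chain of the queue at level $n+h$,
killed on reaching level $n-1$. Write $k\wedge1=\min(k,1)$. The mean holding time
in $(k,n)$ is $\sigma_n^{k\wedge1}/(c\,d_k)$, so for $k\le c$,
\begin{equation}\label{eq:visits}
R^{(n)}_{jk}=\sigma_n^{k\wedge1}\,\frac{\rho(1-p_j)}{d_k}\,
\E_{(j,0)}\bigl[\text{number of visits to }(k,0)\bigr].
\end{equation}

Since $1<s<1/\rho$, we have $\rho s+1/s<1+\rho$. Choose $z\in(1/s,1)$ with
$\rho s+z<1+\rho$, and put
\[
\Phi(k,h)=z^ks^h,\qquad
b_0=\max\Bigl\{\frac{\rho s+z}{1+\rho},\frac1{zs}\Bigr\}<1,\qquad
b=\frac{1+b_0}2 .
\]
An admission or a blocking multiplies $\Phi$ by at most $s$. A service multiplies it
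by $z$, and a retrial by $1/(zs)$.

\begin{lem}\label{lem:short}
There is $\delta>0$ with the following property. Let
$U=\{\sigma\in\mathbb C:\operatorname{dist}(\sigma,[0,1])\le\delta\}$. For all
$j\le g$ and $k,\ell\ge0$, the function $F^{jk}_\ell$ is analytic on
$U\times\{|\ep|\le\delta/(\ell+1)\}$, and on this set
\begin{equation}\label{eq:short}
\sum_y\bigl|P^\ell((j,0),y)\bigr|\,\Phi(y)\le b^\ell,\qquad
|F^{jk}_\ell|\le 2s^kb^\ell .
\end{equation}
\end{lem}

\begin{proof}
First let $\sigma\in[0,1]$ and $\ep=0$. In phase $0$ we have
$P\Phi/\Phi=(\rho s+z)/(1+\rho)\le b_0$. In the other phases,
\[
\frac{P\Phi}{\Phi}\le
\frac{\sigma(\rho s+z)+(1-\sigma)/(zs)}{\sigma(1+\rho)+(1-\sigma)}\le b_0 .
\]
Now let $\sigma\in U$ and $|\ep|\le\delta/(\ell+1)$, and let $\sigma^*$ be the point
of $[0,1]$ nearest to $\sigma$. A path of length $\ell$ from $(j,0)$ visits only
states with $k\le g+\ell$ and $h\le\ell$. At these states $k\ep$ and $h\gamma\ep$ are
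$O(\delta)$. For small $\delta$ it follows that $|D|,|d_k|\ge1/2$, and that each of
the at most four weights differs by $O(\delta)$ from its value at $(\sigma^*,0)$.
Hence $\sum_y|P(x,y)|\Phi(y)\le b\,\Phi(x)$ at these states if $\delta$ is small.
Iteration gives the first bound. The second follows because $z^{-k}\le s^k$.
\end{proof}

\begin{lem}\label{lem:long}
For every sufficiently small $\delta_1>0$ there are $C,\delta_2>0$ such that, for
all $c$, $n\ge1$, $j\le g$ and $k\ge0$,
\[
\Bigl|\,\sigma_n^{-(k\wedge1)}R^{(n)}_{jk}
-\sum_{\ell<\lfloor\delta_1/\ep_n\rfloor}F^{jk}_\ell(\sigma_n,\ep_n)\Bigr|
\le Cs^ke^{-\delta_2/\ep_n}.
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

\begin{lem}\label{lem:sum}
Let $\delta_1>0$. For $\ell\ge0$ let $f_\ell$ be analytic on
$U\times\{|\ep|\le2\delta_1/(\ell+1)\}$, with $|f_\ell|\le b^\ell$ there. Let
$f_{\ell,m}(\sigma)$ be its coefficient of $\ep^m$, and put
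$y_m=\sum_\ell f_{\ell,m}$ and $C_m=2\,m!\,\delta_1^{-m}(1-b)^{-m-1}$. Then $y_m$ is
analytic in the interior of $U$ and $|y_m|\le C_m$. For all $\sigma\in U$, $\ep>0$ and
$M\ge0$,
\[
\Bigl|\sum_{\ell<\lfloor\delta_1/\ep\rfloor}f_\ell(\sigma,\ep)
-\sum_{m<M}y_m(\sigma)\ep^m\Bigr|\le C_M\,\ep^M .
\]
\end{lem}

\begin{proof}
Put $x_\ell=(\ell+1)\ep/\delta_1$. Cauchy's estimate gives
$|f_{\ell,m}|\ep^m\le b^\ell(x_\ell/2)^m$. Moreover,
\begin{equation}\label{eq:moment}
\sum_\ell b^\ell(\ell+1)^m\le m!\sum_\ell\binom{\ell+m}{m}b^\ell=m!\,(1-b)^{-m-1}.
\end{equation}
This proves the claims on $y_m$. The condition $\ell<\lfloor\delta_1/\ep\rfloor$ means
$x_\ell\le1$. Such an $\ell$ contributes at most
$b^\ell\sum_{m\ge M}(x_\ell/2)^m$ to the difference, and any other $\ell$ contributes
at most $b^\ell\sum_{m<M}(x_\ell/2)^m$. In both cases this is at most
$2b^\ell x_\ell^M$. Now sum over $\ell$ using \eqref{eq:moment}.
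\end{proof}

\begin{theo}\label{theo:R}
For $0\le j\le g$ and $k,m\ge0$ define
\[
\theta^{jk}_m(\sigma)=\frac1{m!}\sum_{\ell=0}^\infty
\frac{\partial^mF^{jk}_\ell}{\partial\ep^m}(\sigma,0).
\]
These functions are analytic in the interior of $U$. There is a constant $C$,
independent of $c,n,j,k,m$ and $M$, such that
$|\theta^{jk}_m|\le C^{m+1}m!\,s^k$ on $U$ and, for all $n\ge1$ and $M\ge0$,
\begin{equation}\label{eq:R}
\Bigl|R^{(n)}_{jk}-\sigma_n^{k\wedge1}\sum_{m<M}\theta^{jk}_m(\sigma_n)\ep_n^m\Bigr|
\le C^{M+1}M!\;\sigma_n^{k\wedge1}s^k\ep_n^M .
\end{equation}
\end{theo}

\begin{proof}
Take $\delta_1\le\delta/2$ small enough for Lemma~\ref{lem:long}. By
Lemma~\ref{lem:short}, we may apply Lemma~\ref{lem:sum} to
$f_\ell=F^{jk}_\ell/(2s^k)$. Add the error of Lemma~\ref{lem:long} and use
$e^{-\delta_2/\ep}\le M!\,(\ep/\delta_2)^M$.
\end{proof}

\begin{remark}
With $M=\lfloor1/(eC\ep_n)\rfloor$, the right side of \eqref{eq:R} is at most
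$eCs^k\exp\{-(c+n\gamma)/(eC)\}$. If $c$ is fixed, then $\sigma_n$ and $\ep_n$ are
analytic functions of $1/n$ that vanish at $0$, so \eqref{eq:R} can be re-expanded
in powers of $1/n$. For $g=1$ this recovers the series of
\cite[Theorem~3.1]{KP}, by uniqueness of asymptotic coefficients.
\end{remark}

The entries with large $k$ are small when $n\gg c$, and we shall need them with
relative accuracy. Put $\omega_k(\sigma,\ep)=\prod_{i=0}^{k-1}(\sigma-i\ep)$. For
$k\le c$,
\[
\omega_k(\sigma_n,\ep_n)=c(c-1)\cdots(c-k+1)\,\ep_n^k\in[\ep_n^k,1].
\]

\begin{cor}\label{cor:rel}
Fix $j\le g$ and $k\ge0$. There are functions $\hat\theta^{jk}_m$, analytic on
$[0,1]$, such that for each fixed $M$, uniformly in $c\ge k$ and $n\ge1$,
\[
\frac{\omega_j(\sigma_n,\ep_n)}{\omega_k(\sigma_n,\ep_n)}R^{(n)}_{jk}
=\sum_{m<M}\hat\theta^{jk}_m(\sigma_n)\ep_n^m+O(\ep_n^M).
\]
For $\sigma>0$ we have
$\hat\theta^{jk}_0(\sigma)=\sigma^{j-k}\sigma^{k\wedge1}\theta^{jk}_0(\sigma)$.
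\end{cor}

\begin{proof}
Put $f_\ell=\sigma^{k\wedge1}F^{jk}_\ell\,\omega_j/\omega_k$. If $k\le j$, then
$\omega_j/\omega_k$ is a polynomial. If $k>j$, every path from $(j,0)$ to $(k,0)$
makes a step from phase $i$ to phase $i+1$ for each $j\le i<k$. For $i\ge1$ its
weight contains the factor $\sigma-i\ep$, and $\sigma^{k\wedge1}$ supplies this factor
for $i=0$. So in both cases $f_\ell$ is analytic on the set of
Lemma~\ref{lem:short}.

Let $|\ep|\le\delta/(2(k+1)(\ell+1))$. On the boundary of $U$ we have
$|\sigma|\ge\delta$, so $|\sigma-i\ep|\ge\delta/2$ for $i<k$. The maximum principle in
$\sigma$ gives $|f_\ell|\le Cb^\ell$ on $U$, with $C$ depending on $k$. Now argue as in
Theorem~\ref{theo:R} with $\delta_1\le\delta/(4k+4)$. The error of
Lemma~\ref{lem:long} is multiplied by at most $\ep_n^{-k}$ and remains
$O(\ep_n^M)$.
\end{proof}

Finally, the leading coefficients have an explicit left eigenvector. Define
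\begin{equation}\label{eq:v}
v_k(\sigma)=\prod_{j=1}^k\frac1{1-(1-p_j)\sigma},\qquad k\ge0 .
\end{equation}
Thus $v_0=1$, $v_k=v_g$ for $k\ge g$, and $1\le v_k\le1/(p_1\cdots p_g)$ on $[0,1]$.

\begin{lem}\label{lem:eig}
For $\sigma\in(0,1]$ and $k\ge0$,
\[
\sum_{j=0}^g\sigma^jv_j(\sigma)\,\sigma^{k\wedge1}\theta^{jk}_0(\sigma)
=\rho\,\sigma^kv_k(\sigma).
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:eig}.
\end{proof}

\section{Exact asymptotics}

In this section we pass from the rate matrices to the stationary distribution.
Lemma~\ref{lem:wkb} gives an expansion whose leading function is not yet known.
Lemma~\ref{lem:idle} and the flow equation \eqref{eq:cut} then identify it. The
answer is expressed through
\begin{equation}\label{eq:ZH}
\begin{gathered}
Z(\sigma)=\sum_{k\ge0}(\rho\sigma)^kv_k(\sigma),\qquad
\psi(\sigma)=\frac{1}{\sigma Z(\sigma)}\sum_{k\ge1}k(\rho\sigma)^kv_k(\sigma),\\
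H(\sigma)=\exp\Bigl(\frac1\gamma\int_\sigma^1\frac{\psi(\tau)}{\tau}\,d\tau\Bigr).
\end{gathered}
\end{equation}
The functions $Z\ge1$ and $\psi$ are rational and have no poles on $[0,1]$, with
$Z(0)=1$ and $\psi(0)=\rho$. Hence $\sigma^\alpha H(\sigma)$ is positive and analytic
on $[0,1]$. Its value at $0$ is
\[
H_0=\exp\Bigl(\frac1\gamma\int_0^1\frac{\psi(\tau)-\rho}{\tau}\,d\tau\Bigr).
\]

\begin{lem}\label{lem:wkb}
There are numbers $\Lambda_c>0$, and there are a real number $\alpha'$ and functions
$S_0$ and $a_{k,m}$ analytic on $[0,1]$ that do not depend on $c$, with the following
property. Put $G(\sigma)=\sigma^{-\alpha'}e^{S_0(\sigma)}$. For fixed $k\ge0$ and
$M\ge1$ there is $\beta\in(0,1)$ such that, uniformly in $c\ge k$ and $n\ge0$,
\[
\pi(k,n)=\Lambda_c\,\rho^nG(\sigma_n)\,\omega_k(\sigma_n,\ep_n)\,v_k(\sigma_n)
\Bigl(1+\sum_{m=1}^{M-1}a_{k,m}(\sigma_n)\ep_n^m+O(\ep_n^M+\beta^n)\Bigr).
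\]
The last factor lies between two positive constants.
\end{lem}

\begin{proof}
See Appendix~\ref{app:wkb}, which also gives a recursion for the $a_{k,m}$.
\end{proof}

Put $\xi_n=\ep_n+\beta^n$, with a $\beta$ that is valid in Lemma~\ref{lem:wkb} for
$M=1$ and all $k\le g$.

\begin{lem}\label{lem:idle}
Uniformly in $c$ and $n\ge0$,
\[
q_{c+n}=\pi(0,n)\bigl(Z(\sigma_n)+O(\xi_n)\bigr),\qquad
\E[I\mid L=c+n]=\sigma_n\bigl(\psi(\sigma_n)+O(\xi_n)\bigr).
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:idle}.
\end{proof}

\begin{theo}\label{theo:main}
Fix $\rho\in(0,1)$, $\gamma>0$, $g\ge0$ and $p_1,\dots,p_g\in(0,1]$. There are numbers
$K_c>0$, and functions $a_{k,m}$ that are analytic on $[0,1]$ and do not depend on
$c$, such that the following hold.
\begin{enumerate}
\item[(i)] For fixed $k\ge0$ and $M\ge1$ there is $\beta\in(0,1)$ such that,
uniformly in $c\ge\max(k,g,1)$ and $n\ge0$,
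\begin{equation}\label{eq:main}
\begin{split}
\pi_{c-k,n}={}&K_c\,\rho^n\,\frac{H(\sigma_n)}{Z(\sigma_n)}
\prod_{j=1}^k\frac{(c-j+1)\nu}{c\nu p_j+n\mu}\\
&\times\Bigl(1+\sum_{m=1}^{M-1}a_{k,m}(\sigma_n)\ep_n^m+O(\ep_n^M+\beta^n)\Bigr).
\end{split}
\end{equation}
The last factor lies between two positive constants.
\item[(ii)] Uniformly in $c\ge\max(g,1)$ and $n\ge0$,
\begin{equation}\label{eq:total}
\Pr(L=c+n)=K_c\,\rho^nH(\sigma_n)\,e^{O(\ep_n)}.
\end{equation}
\end{enumerate}
\end{theo}

\begin{proof}
Let $n\ge1$. By \eqref{eq:cut} and Lemma~\ref{lem:idle},
\[
\frac{\rho\,q_{c+n-1}}{q_{c+n}}=1-\frac{\E[I\mid L=c+n]}{c}
=1-\ep_n\psi(\sigma_n)+O(\ep_n\xi_n).
\]
The left side is positive, and it exceeds $1/2$ for all but finitely many $(c,n)$.
So its logarithm is $-\ep_n\psi(\sigma_n)+O(\ep_n\xi_n)$. Since
$\sigma_{n-1}/\sigma_n=(1-\gamma\ep_n)^{-1}\le1+\gamma$, we also have
\[
\log\frac{H(\sigma_n)}{H(\sigma_{n-1})}
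=\frac1\gamma\int_{\sigma_n}^{\sigma_{n-1}}\frac{\psi(\tau)}\tau\,d\tau
=\ep_n\psi(\sigma_n)+O(\ep_n^2).
\]
Thus the sequence $\log\{q_{c+n}/(\rho^nH(\sigma_n))\}$ has increments
$O(\ep_n\xi_n)$. As $\sum_{m>n}\ep_m\xi_m=O(\ep_n)$, it converges. Call the limit
$\log K_c$. This proves (ii).

Combining (ii) with Lemma~\ref{lem:wkb} for $k=0$ and with Lemma~\ref{lem:idle}, we
obtain
\[
\frac{K_c}{\Lambda_c}=\frac{G(\sigma_n)Z(\sigma_n)}{H(\sigma_n)}\bigl(1+O(\xi_n)\bigr).
\]
The function $GZ/H$ is $\sigma^{\alpha-\alpha'}$ times a positive continuous function
on $[0,1]$. Let $n\to\infty$ with $c$ fixed. We find that $\alpha'=\alpha$ and that
$K_c/\Lambda_c$ is the value of $GZ/H$ at $0$, which does not depend on $c$. Next let
$c,n\to\infty$ with $\sigma_n\to\sigma$. We find that $GZ/H$ takes this same value at
every $\sigma$. Hence $\Lambda_cG=K_cH/Z$. Finally,
\[
\omega_k(\sigma_n,\ep_n)\,v_k(\sigma_n)=\prod_{j=1}^k\frac{c-j+1}{cp_j+n\gamma},
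\]
so (i) follows from Lemma~\ref{lem:wkb}.
\end{proof}

For fixed $c$ we obtain the exact formula asked for in~\cite{KP}.

\begin{cor}\label{cor:fixed}
Fix $c$ and $0\le i\le c$. There are real numbers $t_1,t_2,\dots$, depending on $c$
and $i$, such that for every $M\ge1$, as $n\to\infty$,
\[
\pi_{i,n}=K_cH_0\Bigl(\frac{\mu}{c\nu}\Bigr)^{\alpha}\,\frac{c!}{i!}
\Bigl(\frac\nu\mu\Bigr)^{c-i}n^{\alpha-c+i}\rho^n
\Bigl(1+\sum_{m=1}^{M-1}\frac{t_m}{n^m}+O(n^{-M})\Bigr),
\qquad\alpha=\frac{\lambda}{c\mu}.
\]
\end{cor}

\begin{proof}
In \eqref{eq:main} with $k=c-i$, write
$H(\sigma_n)=(1+n\gamma/c)^\alpha\,\sigma_n^\alpha H(\sigma_n)$ and expand each factor
in powers of $1/n$.
\end{proof}

Although $k$ is fixed in \eqref{eq:main}, the theorem determines the marginal
distribution of the orbit uniformly in $c$.

\begin{cor}\label{cor:orbit}
Uniformly in $c$ and $n\ge1$,
\[
\Pr(N=n)=K_c\,\rho^n\frac{H(\sigma_n)}{Z(\sigma_n)}
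\Bigl(1+\frac{c\nu}{n\mu}\sum_{j=0}^g(1-p_j)\sigma_n^jv_j(\sigma_n)\Bigr)
\bigl(1+O(\xi_n)\bigr).
\]
\end{cor}

\begin{proof}
By \eqref{eq:piR} and \eqref{eq:rowsum},
\begin{equation}\label{eq:orbit}
\Pr(N=n)=\pi(0,n)+\frac{\rho c}{n\gamma}\sum_{j=0}^g(1-p_j)\pi(j,n-1).
\end{equation}
For $j\le g$, \eqref{eq:main} with $M=1$ gives
\[
\pi(j,n-1)=K_c\,\rho^{n-1}\frac{H(\sigma_n)}{Z(\sigma_n)}
\bigl(\sigma_n^jv_j(\sigma_n)+O(\xi_n)\bigr).
\]
The sum over $j$ in the statement is at least $1$, so the additive errors are also
relative errors.
\end{proof}

\begin{remark}\label{rem:one}
For the model of~\cite{KP}, put $\bar p=\lambda_2/\lambda$. Summing the series in
\eqref{eq:ZH} gives
\[
Z(\sigma)=\frac{1-\bar p\sigma+\bar p\rho\sigma^2}{(1-\bar p\sigma)(1-\rho\sigma)},
\qquad
\psi(\sigma)=\frac{\rho}{1-\rho\sigma}
+\frac{\rho\bar p\sigma}{1-\bar p\sigma+\bar p\rho\sigma^2},
\]
and therefore
\[
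H(\sigma_n)=\Bigl(1+\frac{n\mu}{c\nu-\lambda}\Bigr)^{\alpha}
\exp\Bigl(\alpha\bar p\int_{\sigma_n}^1\frac{d\tau}{1-\bar p\tau+\bar p\rho\tau^2}\Bigr).
\]
The case $\bar p=0$ is the ordinary M/M/$c$ retrial queue. The pure power law of
Corollary~\ref{cor:fixed} describes the range $n\mu\gg c\nu$, whereas
\eqref{eq:main} is accurate for all large $n$, whatever the value of $c$.
\end{remark}

\section{Large number of servers}

In this section we evaluate $K_c$ and the blocking probabilities as $c\to\infty$.
Both reduce to the Erlang loss probability
\begin{equation}\label{eq:erlang}
B_c=\frac{(\rho c)^c/c!}{\sum_{i=0}^c(\rho c)^i/i!}
=\frac{(\rho e^{1-\rho})^c}{\sqrt{2\pi c}}\bigl(1+O(1/c)\bigr).
\end{equation}
The second form follows from Stirling's formula, because a Poisson variable of mean
$\rho c$ exceeds $c$ with exponentially small probability. The next lemma shows that
the Erlang recursion tolerates the perturbation caused by retrials.

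\begin{lem}\label{lem:erlang}
For each $c$ let $x_0,\dots,x_c>0$ and $y_0,\dots,y_{c-1}\ge0$ satisfy
$(i+1)x_{i+1}=\rho c\,x_i+y_i$ for $0\le i<c$. Suppose that, uniformly in $c$ and
$1\le k\le c$,
\[
y_{c-k}=O(s^kx_c),\qquad\sum_iy_i=O(c\,x_c),\qquad\sum_ix_i=1+O(x_c).
\]
Then $x_c=B_c(1+O(1/c))$.
\end{lem}

\begin{proof}
Put $w_i=\sum_{m=0}^i i!/\{(i-m)!\,(\rho c)^m\}$. The sequence $w_i$ increases, with
$w_0=1$, $w_c=1/B_c$ and $w_{i+1}=1+(i+1)w_i/(\rho c)$. Hence
$w_{i+1}x_{i+1}=x_{i+1}+w_ix_i+w_iy_i/(\rho c)$, and summation gives
\[
w_cx_c=\sum_{i=0}^cx_i+\frac1{\rho c}\sum_{i=0}^{c-1}w_iy_i .
\]
Choose $s_1\in(s,1/\rho)$ and put $k_1=\lfloor(1-\rho s_1)c\rfloor$. For $i\ge c-k_1$
we have $w_i\le\rho c\,w_{i+1}/(i+1)\le w_{i+1}/s_1$. So
$w_{c-k}\le w_c\,s_1^{-\min(k,k_1)}$, and
\[
\sum_iw_iy_i\le Cw_cx_c\Bigl(\sum_{k\ge1}(s/s_1)^k+c\,s_1^{-k_1}\Bigr)=O(w_cx_c).
\]
Thus $X=x_c/B_c$ satisfies $X=1+O(B_cX)+O(X/c)$. Since $B_c=O(1/c)$, we get
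$X=1+O(1/c)$.
\end{proof}

\begin{theo}\label{theo:large}
Under the assumptions of Theorem~\ref{theo:main},
\[
K_c=B_c\bigl(1+O(1/c)\bigr).
\]
Moreover, for each fixed $k\ge0$, as $c\to\infty$,
\begin{equation}\label{eq:block}
\Pr(I=k)=B_c\,\rho^{-k}\prod_{j>k}p_j\;\bigl(1+O(1/c)\bigr).
\end{equation}
\end{theo}

\begin{proof}
We have $H(\sigma_n)\le C(1+n)^\alpha$. Theorem~\ref{theo:main}(i) therefore gives
\begin{equation}\label{eq:crude}
\pi(k,n)\le CK_c\,s^k\rho^n(1+n)^\alpha
\end{equation}
for $k\le g$ and $n\ge0$. By \eqref{eq:piR} and \eqref{eq:R} with $M=0$, this extends
to all $k$ when $n\ge1$, with $C$ independent of $k$. From \eqref{eq:orbit} we then
get $\E[N]=O(cK_c)$. Theorem~\ref{theo:main} also shows that $K_c=q_ce^{O(1/c)}$,
that $K_c=O(\pi(0,0))$, and that $\Pr(L>c)=O(K_c)$.

First take $x_i=q_i$ and $y_i=\E[N;L=i+1]$. As $c-I=L-N$, the recursion of
Lemma~\ref{lem:erlang} is \eqref{eq:cut}. Since $\rho s<1$, \eqref{eq:crude} gives
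\[
y_{c-k}=\sum_{n\ge1}n\,\pi(k-1+n,n)=O(s^kK_c).
\]
The other two hypotheses follow from the bounds on $\E[N]$ and $\Pr(L>c)$. Hence
$q_c=B_c(1+O(1/c))$, which proves the first claim.

Next, equating the flows between $\{I\ge k\}$ and its complement gives
\[
(c-k+1)\Pr(I=k-1)=\rho c\,p_k\Pr(I=k)+\gamma\,\E[N;I=k],\qquad1\le k\le c.
\]
This is the recursion of Lemma~\ref{lem:erlang} with
\[
x_{c-k}=\frac{\Pr(I=k)}{\prod_{j>k}p_j},\qquad
y_{c-k}=\frac{\gamma\,\E[N;I=k]}{\prod_{j\ge k}p_j}.
\]
Here $K_c=O(x_c)$, $y_{c-k}=O(s^kK_c)$ by \eqref{eq:crude}, and
$\sum_iy_i=O(\E[N])$. Also $\sum_ix_i-1=O(\Pr(I<g))=O(K_c)$. The lemma gives
$x_c=B_c(1+O(1/c))$. Applying the recursion $k$ times gives
$x_{c-k}=\rho^{-k}B_c(1+O(1/c))$, which is \eqref{eq:block}.
\end{proof}

In particular, \eqref{eq:total} now yields a formula with no unknown constant:
\[
\Pr(L=c+n)=B_c\,\rho^nH(\sigma_n)\bigl(1+O(1/c)\bigr)\qquad
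\text{uniformly in }n\ge0.
\]
Since Poisson arrivals see the stationary distribution, \eqref{eq:block} also gives
the blocking probabilities.

\begin{cor}\label{cor:block}
Let there be $g$ guard channels, and fix $p=\lambda_1/\lambda>0$, $\rho<1$ and
$\gamma$. As $c\to\infty$, the blocking probabilities of handover calls and of fresh
calls at their first attempt are, respectively,
\[
p^gB_c\bigl(1+O(1/c)\bigr)\qquad\text{and}\qquad
B_c\sum_{k=0}^gp^{g-k}\rho^{-k}\,\bigl(1+O(1/c)\bigr).
\]
\end{cor}

By \eqref{eq:erlang}, the logarithm of each probability is
$-c(\rho-1-\log\rho)-\frac12\log c+O(1)$. This accounts for the asymptotically
linear curves reported in~\cite[Section~6.3]{KP}. The retrial rate affects only the
relative error $O(1/c)$.

\begin{remark}
The term $\beta^n$ cannot in general be removed from \eqref{eq:main}. Take $g=1$ and
$p<1$. Without this term, summation of \eqref{eq:main} over $n$ and dominated
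convergence would give
\[
\lim_{c\to\infty}\frac{\Pr(I=0)}{B_c}=\frac1{(1-\rho)Z(1)}=\frac{p}{p+(1-p)\rho}.
\]
By Corollary~\ref{cor:block} the limit is $p$, which is smaller.
\end{remark}

\section{Concluding Remarks}

We have determined the stationary tail of the retrial queue with guard channels to
all orders. At fixed load, and for a fixed number of idle servers, the result is
uniform in the number of servers. Guard channels change neither the decay rate nor
the power of $n$. They enter the leading term through the explicit functions $v_k$,
$Z$ and $H$.

Several questions remain. The constant $K_c$ is identified only up to a factor
$1+O(1/c)$, and for a given $c$ we have no closed form for it. Our error constants
are not claimed to be uniform as $\rho\to1$ or $\mu/\nu\to0$, nor when $g$ or the index
$k$ in \eqref{eq:main} grows with $c$. Finally, the series in
Theorems~\ref{theo:R} and~\ref{theo:main} are asymptotic, and we have not decided when
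they converge.

\appendix

\section{Proof of Lemma~\ref{lem:long}}\label{app:long}

Write $\sigma=\sigma_n$, $\ep=\ep_n$ and $\ell_1=\lfloor\delta_1/\ep\rfloor$. Put
$\eta=1-b_0/b$. We take any $\delta_1\le\delta/2$ with $s^{\delta_1}z^\eta<1$.

If $k>c$, both terms in the lemma vanish, because every path to phase $k$ contains a
step of weight zero. So let $k\le c$. Only finitely many $(c,n,k)$ then have $\ep$
above a given constant, and we may assume that $\ep$ is small. By \eqref{eq:visits},
the quantity to be bounded is
\[
T=\frac{\rho(1-p_j)}{d_k}\,
\E_{(j,0)}\bigl[\text{number of visits to $(k,0)$ at times}\ge\ell_1\bigr].
\]
Call a phase $k$ \emph{near} if $k\ep\le\eta$, and \emph{far} otherwise. For small
$\ep$ all phases $k\le g$ are near.

\medskip\noindent\textbf{The case of a far phase.}
By \eqref{eq:rowsum}, $T\le R^{(n)}_{jk}/\sigma\le1/(\gamma\ep)$. Since
$s^k\ge s^{\eta/\ep}$, the claim holds with any $\delta_2<\eta\log s$.

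\medskip\noindent\textbf{The case of a near phase.}
We construct a Lyapunov function for the killed jump chain. Consider a state $(i,h)$
with $i\ge1$ near, and put $r=1-\sigma+h\gamma\ep\ge0$. Then
\[
D\,\frac{P\Phi}{\Phi}\le\sigma(\rho s+z)+\frac r{zs}
\le b_0\bigl(\sigma(1+\rho)+r\bigr)=b_0(D+i\ep).
\]
As $D+i\ep\ge1$, we have $D\ge(1-\eta)(D+i\ep)$. So $P\Phi\le b\,\Phi$ at this state,
whatever the value of $h$. The same inequality holds in phase $0$.

Let $\Psi(i,h)=s^h$. At every state, $P\Phi\le s\Phi$ and $P\Psi\le s\Psi$. In a phase
$i>g$ no blocking occurs, and the next jump is a retrial with probability at least
$\gamma/(2c+\gamma)\ge\gamma\ep/2$. Hence in these phases
\[
P\Psi\le(1-\delta_3\ep)\Psi,\qquad\delta_3=\gamma(1-1/s)/2 .
\]
Put $\zeta=s\,z^{\eta/\ep}/(\delta_3\ep)$ and $V=\Phi+\zeta\Psi$. Note that $\zeta\to0$
as $\ep\to0$. There are three kinds of states.
\begin{itemize}
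\item In a far phase, $\Phi\le z^{\eta/\ep}\Psi$, so
$PV-V\le s\Phi-\zeta\delta_3\ep\Psi\le0$.
\item In a near phase $i>g$, $PV-V\le-(1-b)\Phi$.
\item In a phase $i\le g$, $\Psi\le z^{-g}\Phi$, so for small $\ep$,
$PV-V\le-(1-b)\Phi+\zeta s\Psi\le-\frac12(1-b)\Phi$.
\end{itemize}
Thus $V-PV\ge0$ everywhere, and $V-PV\ge\frac12(1-b)\Phi$ in the near phases. Since
$\sum_{\ell\ge0}P^\ell(V-PV)\le V$, the expected number of visits to $(k,0)$ from a
state $y$ is at most $2z^{-k}V(y)/(1-b)$.

Now apply the Markov property at time $\ell_1$. We have $d_k\ge1-\eta$, and
\eqref{eq:short} applies with $\ell=\ell_1$ because $(\ell_1+1)\ep\le\delta$ for small
$\ep$. Therefore
\[
T\le Cs^k\,(P^{\ell_1}V)(j,0)\le Cs^k\bigl(b^{\ell_1}+\zeta s^{\ell_1}\bigr).
\]
By the choice of $\delta_1$, the last bracket is $O(e^{-\delta_2/\ep})$ for some
$\delta_2>0$. \qed

\section{Proof of Lemma~\ref{lem:eig}}\label{app:eig}

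Take $\ep=0$, so that $P$ is a substochastic kernel on $\mathbb Z_+^2$. Put
$\tilde d_0=\sigma(1+\rho)$ and $\tilde d_k=1+\rho\sigma$ for $k\ge1$. Then
$\sigma/\tilde d_k=\sigma^{k\wedge1}/d_k$. Define two measures by
\[
y(k,h)=\rho^h\sigma^kv_k\tilde d_k,\qquad
y_0(k,h)=1_{\{h=0\}}(1-p_k)\sigma^{k+1}v_k .
\]
For $k\ge1$ let $\chi_k=1-(1-p_k)\sigma$, so that $\chi_kv_k=v_{k-1}$. The state $(k,h)$
is entered by a service, a blocking, an admission or a retrial. When $h=0$, the
measure $y_0$ takes the place of the blocking term. Hence
\begin{align*}
(y_0+yP)(k,h)
&=\rho^h\Bigl\{1_{\{k\ge1\}}\sigma^kv_{k-1}+(1-p_k)\sigma^{k+1}v_k
+\rho\,(\sigma p_{k+1}+1-\sigma)\,\sigma^{k+1}v_{k+1}\Bigr\}\\
&=\rho^h\sigma^kv_k\bigl\{1_{\{k\ge1\}}\chi_k+(1-p_k)\sigma+\rho\sigma\bigr\}
=y(k,h).
\end{align*}
Iteration gives $y=\sum_{\ell<m}y_0P^\ell+yP^m$. We have $P\Phi\le b\,\Phi$, and
$\sum_xy(x)\Phi(x)<\infty$ because $\rho s<1$ and $z<1$. So $yP^m\to0$ pointwise.
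Evaluating at $(k,0)$,
\[
\sigma^kv_k\tilde d_k=\sum_{j=0}^g(1-p_j)\sigma^{j+1}v_j
\sum_{\ell\ge0}P^\ell\bigl((j,0),(k,0)\bigr).
\]
Multiplication by $\rho/\tilde d_k$ gives the lemma. \qed

\section{Proof of Lemma~\ref{lem:wkb}}\label{app:wkb}

Fix $k_0\ge g$ and $M\ge1$, and let $c\ge k_0$. We prove the formula for all
$k\le k_0$. The lemma follows by taking $k_0=\max(k,g)$. Vectors and matrices are
indexed by $0,\dots,k_0$, and constants may depend on $k_0$ and $M$.

\medskip\noindent\textbf{Step 1: a recursion of fixed dimension.}
Let $\vc x_n$ be the row vector with entries
$x_n(k)=\pi(k,n)/\omega_k(\sigma_n,\ep_n)$. We have
\begin{equation}\label{eq:shift}
(\sigma_{n-1},\ep_{n-1})=\frac{(\sigma_n,\ep_n)}{1-\gamma\ep_n},\qquad
1\le\frac1{1-\gamma\ep_n}\le1+\gamma .
\end{equation}
So \eqref{eq:piR} reads $\vc x_n=\vc x_{n-1}\vc A^{(n)}$, where
\[
A^{(n)}_{jk}=(1-\gamma\ep_n)^{-j}\,
\frac{\omega_j(\sigma_n,\ep_n)}{\omega_k(\sigma_n,\ep_n)}R^{(n)}_{jk}\ge0
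\]
and the rows $j>g$ are zero. By Corollary~\ref{cor:rel}, $\vc A^{(n)}$ has a uniform
expansion $\sum_m\vc A_m(\sigma_n)\ep_n^m$ to every order, with coefficients analytic
on $[0,1]$. The path that consists of $k$ services shows, through \eqref{eq:visits},
that
\begin{equation}\label{eq:doeblin}
A^{(n)}_{0k}\ge\rho(1+\rho)^{-k_0-1}.
\end{equation}
Passing to the limit, we see that $\vc A_0(\sigma)$ is nonnegative and satisfies the
same bound for every $\sigma\in[0,1]$.

Let $\vc v=(v_0,\dots,v_{k_0})$. Lemma~\ref{lem:eig} and continuity give
$\vc v\vc A_0=\rho\vc v$ on $[0,1]$. The matrix with $(k,j)$ entry
$v_j(\vc A_0)_{jk}/(\rho v_k)$ is therefore stochastic. Its column $0$ is positive, so
$1$ is an algebraically simple eigenvalue of it. This matrix is similar to the
transpose of $\vc A_0/\rho$. Hence $\rho$ is an algebraically simple eigenvalue of
$\vc A_0(\sigma)$ for every $\sigma\in[0,1]$.

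\medskip\noindent\textbf{Step 2: a formal solution.}
For a formal series $f=\sum_mf_m(\sigma)\ep^m$, let $f^-$ be the formal series obtained
by substituting $(\sigma,\ep)/(1-\gamma\ep)$ for $(\sigma,\ep)$. Thus
\[
(f_m\ep^m)^-=f_m\ep^m+\gamma(\sigma f_m'+mf_m)\ep^{m+1}+\cdots .
\]
Write $\vc A=\sum_m\vc A_m\ep^m$. We seek a row vector $\vc u=\sum_m\vc u_m\ep^m$ and a
scalar $r=\sum_mr_m\ep^m$ with
\begin{equation}\label{eq:formal1}
\vc u^-\vc A=r\,\vc u,\qquad\vc u_0=\vc v,\qquad r_0=\rho,
\end{equation}
where entry $0$ of $\vc u_m$ vanishes for $m\ge1$. The coefficient of $\ep^m$ in
\eqref{eq:formal1} expresses $\vc u_m\vc A_0-\rho\vc u_m-r_m\vc v$ through the earlier
coefficients. If this expression is zero, then $\vc u_m$ is a generalized eigenvector
for $\rho$ and hence a multiple of $\vc v$. This forces $\vc u_m=\vc 0$ and $r_m=0$. So
the square linear system for $(\vc u_m,r_m)$ is invertible for every
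$\sigma\in[0,1]$. By Cramer's rule its solution is analytic on $[0,1]$. Since the
rows $j>g$ of $\vc A$ vanish, $r$ does not depend on $k_0$.

Next we seek $S=-\alpha'\log\sigma+\sum_{m\ge0}S_m(\sigma)\ep^m$ with
\begin{equation}\label{eq:formal2}
S-S^-=\log(r/\rho).
\end{equation}
The term $-\alpha'\log\sigma$ contributes $-\alpha'\log(1-\gamma\ep)$ to the left side.
The coefficient of $\ep$ gives $\gamma(\alpha'-\sigma S_0')=r_1/\rho$, which is solved
by
\[
\alpha'=\frac{r_1(0)}{\gamma\rho},\qquad
S_0(\sigma)=\int_0^\sigma\frac{r_1(0)-r_1(\tau)}{\gamma\rho\,\tau}\,d\tau .
\]
For $m\ge1$ the coefficient of $\ep^{m+1}$ gives $\sigma S_m'+mS_m=Y_m$, where $Y_m$ is
analytic on $[0,1]$ and already known. This is solved by
$S_m(\sigma)=\int_0^1\tau^{m-1}Y_m(\tau\sigma)\,d\tau$. All $S_m$ are analytic on
$[0,1]$. Writing $u(k)$ for entry $k$ of $\vc u$, we define the $a_{k,m}$ by
\[
1+\sum_{m\ge1}a_{k,m}\ep^m=\frac{u(k)}{v_k}\exp\Bigl(\sum_{m\ge1}S_m\ep^m\Bigr).
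\]
Nothing in this step depends on $c$ or $M$.

\medskip\noindent\textbf{Step 3: comparison with the true solution.}
Put
\[
\vc W_n=\rho^nG(\sigma_n)\exp\Bigl(\sum_{m=1}^MS_m(\sigma_n)\ep_n^m\Bigr)
\sum_{m=0}^M\vc u_m(\sigma_n)\ep_n^m .
\]
Since $\ep_n\le1/(n\gamma)$, we can choose $n_0$, independent of $c$, so that $\ep_n$ is
as small as we wish for $n\ge n_0$. Then $\vc W_n$ is positive for $n\ge n_0$. By
\eqref{eq:shift}, \eqref{eq:formal1}, \eqref{eq:formal2} and Taylor's theorem on
$[0,1]$, for $n>n_0$,
\[
(\vc W_{n-1}\vc A^{(n)})(k)=W_n(k)\,e^{O(\ep_n^{M+1})},\qquad
W_n(k)\le CW_{n-1}(0).
\]
Hence $f_n(k)=x_n(k)/W_n(k)$ satisfies
\begin{equation}\label{eq:avg}
f_n(k)=e^{O(\ep_n^{M+1})}\sum_jT_n(k,j)f_{n-1}(j),\qquad
T_n(k,j)=\frac{W_{n-1}(j)A^{(n)}_{jk}}{(\vc W_{n-1}\vc A^{(n)})(k)} .
\end{equation}
The matrix $T_n$ is stochastic. By \eqref{eq:doeblin}, $T_n(k,0)\ge\delta_4$ for a
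constant $\delta_4\in(0,1)$.

Let $\underline f_n=\min_kf_n(k)$ and $\Delta_n=\max_kf_n(k)/\underline f_n-1$. The sums
in \eqref{eq:avg} lie between $\underline f_{n-1}$ and
$(1+\Delta_{n-1})\underline f_{n-1}$. Any two of them differ by at most
$(1-\delta_4)\Delta_{n-1}\underline f_{n-1}$. With $\beta=1-\delta_4/2$ and $n_0$ large,
it follows that
\begin{equation}\label{eq:contract}
\Delta_n\le\beta\Delta_{n-1}+C\ep_n^{M+1},\qquad
\bigl|\log(\underline f_n/\underline f_{n-1})\bigr|\le\Delta_{n-1}+C\ep_n^{M+1}.
\end{equation}

To start this recursion, we check that the numbers $\pi(k,n)$ with $k\le k_0$ and
$n\le n_0$ have ratios bounded uniformly in $c$. These states have total exit rate
$O(c)$. The rates between $(k,n)$ and $(k+1,n)$ for $k<k_0$, in both directions, are
at least a constant times $c$. So is the rate from $(0,n-1)$ to $(0,n)$. The balance
equations therefore bound the ratios within a level, and they bound
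$\pi(0,n)/\pi(0,n-1)$ from below. The upper bound for this last ratio follows from
\eqref{eq:piR} and \eqref{eq:R} with $M=0$. For $n\le n_0$, the factors
$\omega_k(\sigma_n,\ep_n)$ and $G(\sigma_n)$ also lie between positive constants. In
particular $\Delta_{n_0}=O(1)$.

For $m\le n$ we have $\ep_m\le(1+\gamma(n-m))\ep_n$. So the first inequality in
\eqref{eq:contract} gives $\Delta_n=O(\beta^n+\ep_n^{M+1})$. Moreover,
$\sum_{m>n}\ep_m^{M+1}\le\ep_n^M/(\gamma M)$. The second inequality then shows that
$\underline f_n$ tends to some $\Lambda_c\in(0,\infty)$, and that
\[
f_n(k)=\Lambda_c\,e^{O(\ep_n^M+\beta^n)},\qquad n\ge n_0 .
\]
This is the formula of the lemma for $n\ge n_0$, together with the two-sided bound on
its last factor. For $n<n_0$, both follow from the bounded ratios above, because
$\beta^n\ge\beta^{n_0}$. Finally, $\Lambda_c$ is the limit of
$\pi(0,n)/(\rho^nG(\sigma_n))$, so it depends on neither $M$ nor $k_0$. \qed

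\section{Proof of Lemma~\ref{lem:idle}}\label{app:idle}

The event $\{L=c+n\}$ consists of the states $(k,n+k)$ with $k\ge0$. We estimate
their probabilities with constants that do not depend on $k$.

Let $k\ge1$ and $n\le m\le n+k$. Then $1\le\sigma_n/\sigma_m\le1+\gamma k\ep_n$ and
$\xi_m\le\xi_n$. With $\kappa=|\alpha'|+1$, it follows that
$G(\sigma_m)/G(\sigma_n)=1+O(k^\kappa\ep_n)$. For $j\le g$, the quantity
$\omega_j(\sigma_m,\ep_m)v_j(\sigma_m)$ is bounded and equals
$\sigma_n^jv_j(\sigma_n)+O(k\ep_n)$. Lemma~\ref{lem:wkb} with $M=1$, used only for the
phases $j\le g$, now gives
\[
\pi(j,n+k-1)=\pi(0,n)\,\rho^{k-1}\bigl(\sigma_n^jv_j(\sigma_n)+O(k^\kappa\xi_n)\bigr).
\]
By Theorem~\ref{theo:R} and Cauchy's estimate, $\theta^{jk}_0$ and its derivative are
$O(s^k)$ on $[0,1]$. So \eqref{eq:R} with $M=0$ and with $M=1$ gives
\[
R^{(n+k)}_{jk}=O(\sigma_ns^k),\qquad
R^{(n+k)}_{jk}=\sigma_n\bigl(\theta^{jk}_0(\sigma_n)+O(ks^k\ep_n)\bigr).
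\]
Insert these estimates into \eqref{eq:piR} and use Lemma~\ref{lem:eig}. For every
$k\ge1$, including $k>c$, we obtain
\[
\pi(k,n+k)=\pi(0,n)\Bigl((\rho\sigma_n)^kv_k(\sigma_n)
+O\bigl(\sigma_n\xi_n\,k^\kappa(\rho s)^k\bigr)\Bigr).
\]
Since $\rho s<1$, the errors are summable in $k$, even after multiplication by $k$.
Hence
\[
\frac{q_{c+n}}{\pi(0,n)}=Z(\sigma_n)+O(\xi_n),\qquad
\frac{\E[I;L=c+n]}{\pi(0,n)}=\sigma_n\bigl(\psi(\sigma_n)Z(\sigma_n)+O(\xi_n)\bigr).
\]
The first relation is the first claim. Together they give
\[
\E[I;L=c+n]-\sigma_n\psi(\sigma_n)\,q_{c+n}=O\bigl(\sigma_n\xi_n\,\pi(0,n)\bigr).
\]
Division by $q_{c+n}\ge\pi(0,n)$ gives the second claim. \qed

\end{document}
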